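# Quantum state discrimination bounds for separable measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Chernoff and Hoeffding bounds give the best exponential decay of the errors when many copies of one of two known states of a finite-dimensional system are measured jointly. Audenaert, Mosonyi and Verstraete asked whether the optimal decay rate can be reached by measurements that are separable across the copies. We answer this for every pair of states. For non-orthogonal states, PPT measurements reach the Chernoff distance if and only if LOCC measurements do. This happens exactly when the minimum defining the distance lies at an endpoint, or the states are simultaneously block diagonal with blocks of rank at most one. In particular, invertible states must commute. The proof rests on a lower bound on the PPT error that holds for every sample size. For invertible states we then determine the exact trade-off between the two error exponents of separable measurements. It is given by a variational problem over pairs of plurisubharmonic functions of a single-copy operator, with no regularization in the number of copies.

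## 1 Introduction

Let $\mathcal H$ be a Hilbert space of finite dimension $d\ge2$. We are given $n$ copies of a system, either all in the state $\rho$ or all in the state $\sigma$. A *test* is an operator $0\le T\le I$ on $\mathcal H^{\otimes n}$, and its outcome is read as a decision for $\rho$. Its error probabilities are
$$\alpha_n(T):=\operatorname{Tr}\rho^{\otimes n}(I-T),\qquad \beta_n(T):=\operatorname{Tr}\sigma^{\otimes n}T .$$
For a class $\mathcal T$ of tests and $a\in\mathbb R$, the *mixed error probability* is
$$e_n^{\mathcal T}(a):=\inf_{T\in\mathcal T}\{e^{-na}\alpha_n(T)+\beta_n(T)\}.$$
We omit the superscript when all tests are allowed. We assume $\rho\sigma\ne0$, since otherwise one copy suffices. Powers of positive operators are taken on their supports, and we put
$$\psi(t):=\log\operatorname{Tr}\rho^t\sigma^{1-t},\qquad \varphi(a):=\max_{0\le t\le1}\{at-\psi(t)\}.\tag{1}$$
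The following is known from [2–6].

**Theorem 1.1.** For every $a\in\mathbb R$, $\ -\lim_{n\to\infty}\frac1n\log e_n(a)=\varphi(a)$.

The value $C(\rho\|\sigma):=\varphi(0)$ is the *Chernoff distance*, and other values of $a$ give the *Hoeffding distances* $H_r(\rho\|\sigma)$. Finite-size versions of the theorem were obtained in [1]. More recently, $e_n(a)$ was determined up to constant factors in [7], and the exact Chernoff prefactor was found for generic pairs in [8].

These results allow measurements that act coherently on all copies. A test $T$ is *separable* (SEP) if both $T$ and $I-T$ are sums of tensor products of $n$ positive operators. It is *PPT* if its partial transpose on any set of copies is again a test. It is *LOCC* if it can be implemented by operations on single copies and classical communication. We have $\mathrm{LOCC}\subset\mathrm{SEP}\subset\mathrm{PPT}$. In the closing section of [1], Audenaert, Mosonyi and Verstraete pose the problem of whether separable measurements can attain the optimal rate.

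Local measurements attain the Chernoff distance when one of the states is pure [9–11]. Hayashi showed that one-way adaptive strategies have the same Chernoff and Hoeffding exponents as the repetition of a single measurement [12]. He also determined the Stein exponent of separable tests [13, Ch. 3]. For mixed qubit states, Calsamiglia, de Vicente, Muñoz-Tapia and Bagan computed the PPT error numerically and found evidence of a gap in the exponent [14]. A different restriction, in which each party holds a share of every copy, is studied in [15, 16].

We solve the problem in two stages.

In Section 3 we bound $e_n^{\rm PPT}(a)$ from below, for every $n$, by the error of an explicit classical problem. This yields the complete list of pairs for which PPT, separable or LOCC tests attain $\varphi(a)$ (Theorem 3.3). The list is the same for the three classes. In particular, the gap observed in [14] is present for all non-commuting invertible states, in every finite dimension.

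In Section 4 we find the exponents that separable tests do attain, for invertible states (Theorem 4.2). A test defines two polynomials, $\operatorname{Tr}TL^{\otimes n}$ and $\operatorname{Tr}(I-T)L^{\otimes n}$, in a complex matrix $L$. For separable tests, their exponential growth rates obey a few simple constraints. We show that any two functions obeying these constraints yield separable tests with the corresponding error exponents.

Section 2 collects the tools for Section 4, and a smoothing lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 Growth of polynomial sequences

Let $\mathbb M:=\mathcal B(\mathcal H)$ and $\mathbb A:=\{L\in\mathbb M:\operatorname{Tr}L=1\}$. We write *psh* for plurisubharmonic, and count the constant $-\infty$ as psh. A *gauge* is an upper semicontinuous function $u:\mathbb M\to[-\infty,\infty)$ with $u(cL)=u(L)+\log|c|$ for $c\in\mathbb C$.

By a *sequence* we mean a family $F=(F_n)$, where $n$ runs through an infinite set of integers, $F_n$ is a homogeneous polynomial of degree $n$ on $\mathbb M$, and $|F_n(L)|\le(C\|L\|)^n$ for some $C$. Restriction to $\mathbb A$ identifies $F_n$ with a polynomial of degree at most $n$, and $(\operatorname{Tr}L)^n$ with the constant $1$. The *growth* $\Gamma_F$ is the upper semicontinuous regularization of $\limsup_n\frac1n\log|F_n|$. It is a psh gauge, and $\Gamma_{F+G}\le\max\{\Gamma_F,\Gamma_G\}$.

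By Hartogs' lemma, $\Gamma_F(L)<c$ implies that $|F_n|\le e^{nc}$ on a fixed neighbourhood of $L$ for all large $n$. Hence, for a gauge $u$, we have $\Gamma_F\le u$ if and only if $\sum_nF_n$ converges locally uniformly on the balanced domain $\{u<0\}$. It suffices to check $\Gamma_F\le u$ on $\mathbb A$, because the values of a psh function on a hyperplane are upper limits of its values outside.

We use two classical theorems about a pseudoconvex domain $\Omega$; see [20, Ch. V] and [21, Ch. V and VIII].

* **Cousin problem.** If $\Omega=\Omega_1\cup\Omega_2$ with $\Omega_i$ open, then every holomorphic function on $\Omega_1\cap\Omega_2$ is a sum $f_1+f_2$ with $f_i$ holomorphic on $\Omega_i$.
* **Extension.** If $\Sigma$ is an algebraic set, then every locally uniform limit of polynomials on $\Sigma\cap\Omega$ extends holomorphically to $\Omega$.

**Lemma 2.1.** Let $u_1,u_2$ be gauges such that $\min\{u_1,u_2\}$ is psh. If $\Gamma_F\le\max\{u_1,u_2\}$, then $F=F^1+F^2$ with $\Gamma_{F^i}\le u_i$.

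*Proof.* The sets $\Omega_i=\{u_i<0\}$ have a pseudoconvex union, and $\sum F_n$ is holomorphic on their intersection. Solve the Cousin problem and take homogeneous parts. ∎

### 2.2 Types and Legendre transforms

Let $(E_j)_{j=1}^K$ be a POVM of nonzero operators that spans $\mathbb M$. Put
$$x_j(L):=\operatorname{Tr}E_jL,\qquad \mathcal R:=\{\tau\in\mathbb A:\ x_j(\tau)>0\text{ for all }j\}.$$
Then $\mathcal R$ is a relatively open set of self-adjoint trace-one operators, and $x(\tau)$ is a probability vector for $\tau\in\mathcal R$.

The *type* of a monomial $x^k$ is $k/|k|$, where $|k|=\sum_j k_j$. We write $S(\cdot)$ and $S(\cdot\|\cdot)$ for entropy and relative entropy. A polynomial is *positive* if it is a nonnegative combination of monomials $x^k$. For a sequence of positive polynomials,
$$\Gamma_F(\tau)=\limsup_n\tfrac1n\log F_n(\tau),\qquad\tau\in\mathcal R,\tag{2}$$
because for every $\eta>0$ we have $|x_j(L)|\le(1+\eta)x_j(\tau)$ near $\tau$.

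For a bounded function $h$ on $\mathcal R$, a probability vector $\nu$ and $x\in\mathbb C^K$, define
$$m_h(\nu):=\inf_{\tau\in\mathcal R}\{h(\tau)-\langle\nu,\log x(\tau)\rangle\},\qquad U_h(x):=\max_\nu\{m_h(\nu)+\langle\nu,\log|x|\rangle\}.$$
The function $m_h$ is finite, concave and upper semicontinuous on the simplex, and is therefore continuous [22, §10]. The function $U_h$ is psh, continuous away from $0$, and nondecreasing in each $|x_j|$. It satisfies $U_h(cx)=U_h(x)+\log|c|$ and $U_h(x)=\log\|x\|+O(1)$.

**Lemma 2.2.** Let $h$ be a gauge that is bounded on $\mathcal R$. Suppose that for all $L\in\mathbb M$, all finite families $\tau_i\in\mathcal R$ and all probability vectors $\theta$,
$$|x_j(L)|\le\prod_ix_j(\tau_i)^{\theta_i}\ \text{ for all }j\quad\Longrightarrow\quad h(L)\le\sum_i\theta_ih(\tau_i).\tag{3}$$
Then $h\le U_h\circ x$, with equality on $\mathcal R$.

*Proof.* By the minimax theorem, for $y\in\mathbb R^K$,
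$$U_h(e^y)=\inf_{\theta,\,\tau_i}\Big\{\sum_i\theta_ih(\tau_i)+\max_j\Big(y_j-\sum_i\theta_i\log x_j(\tau_i)\Big)\Big\}.$$
If $e^{y_j}\ge|x_j(L)|$ for all $j$, this is at least $h(L)$, by (3) applied to a multiple of $L$. Let $e^y$ decrease to $|x(L)|$. The reverse inequality on $\mathcal R$ follows from the definition of $m_h$. ∎

## 3 The mixed error probabilities of PPT tests

Equip $\mathbb M$ with the Hilbert–Schmidt inner product, and let $\mathcal J_\rho(X):=\frac12(\rho X+X\rho)$. The forms $\langle X,\mathcal J_\rho X\rangle$ and $\langle X,\mathcal J_\sigma X\rangle$ are positive semidefinite, so some basis $(X_k)_{k=1}^{d^2}$ of $\mathbb M$ diagonalizes both. Write $I=\sum_kc_kX_k$, and define
$$\tilde p(k):=|c_k|^2\langle X_k,\mathcal J_\rho X_k\rangle,\qquad \tilde q(k):=|c_k|^2\langle X_k,\mathcal J_\sigma X_k\rangle .$$
These are probability distributions, since $\langle I,\mathcal J_\rho I\rangle=\langle I,\mathcal J_\sigma I\rangle=1$. Let $\tilde\psi$ and $\tilde\varphi$ be the functions (1) for the pair $\tilde p,\tilde q$.

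With left multiplication by $\rho$ and right multiplication by $\sigma$ in place of $\mathcal J_\rho$ and $\mathcal J_\sigma$, this construction gives the distributions of Nussbaum and Szkoła [3]. The following is the PPT counterpart of their bound, in the harmonic mean form discussed in [7].

**Theorem 3.1.** For every $n$, every $\lambda>0$ and every PPT test $T$,
$$\lambda\alpha_n(T)+\beta_n(T)\ \ge\ \sum_{\underline k}\frac{\lambda\tilde p^{\otimes n}(\underline k)\,\tilde q^{\otimes n}(\underline k)}{\lambda\tilde p^{\otimes n}(\underline k)+\tilde q^{\otimes n}(\underline k)}\ \ge\ \frac12\sum_{\underline k}\min\{\lambda\tilde p^{\otimes n}(\underline k),\tilde q^{\otimes n}(\underline k)\},$$
where $0/0:=0$. Consequently, $\limsup_n-\frac1n\log e_n^{\rm PPT}(a)\le\tilde\varphi(a)$.

*Proof.* Let a superscript $S$ denote partial transposition on the copies in $S\subset\{1,\dots,n\}$. Since $0\le T^S\le I$,
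$$\beta_n(T)=\operatorname{Tr}(\sigma^{\otimes n})^ST^S\ge\operatorname{Tr}(\sigma^{\otimes n})^S(T^S)^2=\big\langle T,\big((\sigma^{\otimes n})^ST^S\big)^S\big\rangle .$$
The map applied to $T$ in the last expression multiplies by $\sigma$ from the right on the copies in $S$, and from the left on the others. Its average over all $S$ is $\mathcal J_\sigma^{\otimes n}$. The same argument applies to $I-T$, and hence
$$\lambda\alpha_n(T)+\beta_n(T)\ge\lambda\langle I-T,\mathcal J_\rho^{\otimes n}(I-T)\rangle+\langle T,\mathcal J_\sigma^{\otimes n}T\rangle .$$
Expand $T$ in the product basis $X_{k_1}\otimes\dots\otimes X_{k_n}$ and minimize over each coefficient, using $\min_z\{A|c-z|^2+B|z|^2\}=|c|^2AB/(A+B)$. This gives the first inequality, and the second is elementary. The last assertion follows from the classical case of Theorem 1.1. ∎

Call the pair $\rho,\sigma$ *blockwise pure* if there is an orthogonal decomposition of $\mathcal H$ in which $\rho=\bigoplus_k\rho_k$ and $\sigma=\bigoplus_k\sigma_k$, with all $\rho_k$ and $\sigma_k$ of rank at most one. Commuting pairs and pairs of pure states are examples.

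**Lemma 3.2.** We have $\tilde\psi\ge\psi$ on $[0,1]$. If $\tilde\psi(t)=\psi(t)$ for some $t\in(0,1)$, then the pair is blockwise pure.

*Proof.* Let $\rho=\sum_ir_iP_i$ and $\sigma=\sum_js_jQ_j$ be the spectral decompositions. Put
$$\Phi_\lambda(X):=\lambda\|\rho^{1/2}(I-X)\|_2^2+\|X\sigma^{1/2}\|_2^2 .$$
Minimizing over each block $P_iXQ_j$, and over each coefficient of $X$ in the basis $(X_k)$, respectively, gives
$$\min_X\Phi_\lambda(X)=\sum_{i,j}\frac{\lambda r_is_j}{\lambda r_i+s_j}\operatorname{Tr}P_iQ_j,\qquad \min_X\frac{\Phi_\lambda(X)+\Phi_\lambda(X^*)}2=\sum_k\frac{\lambda\tilde p(k)\tilde q(k)}{\lambda\tilde p(k)+\tilde q(k)} .$$
The second minimum is at least the first. For $0<t<1$, their integrals against $\frac{\sin\pi t}\pi\lambda^{-1-t}\,d\lambda$ over $(0,\infty)$ are $e^{\psi(t)}$ and $e^{\tilde\psi(t)}$. This proves the inequality, which extends to the endpoints by continuity.

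Suppose that equality holds at an interior $t$. Then the two minima agree for all $\lambda$, so for each $\lambda$ there is an $X$ such that both $X$ and $X^*$ minimize $\Phi_\lambda$. From now on, indices refer to nonzero eigenvalues. Every minimizer satisfies
$$XQ_j=\lambda\rho(\lambda\rho+s_j)^{-1}Q_j,\qquad P_i(I-X)=P_i\,\sigma(\lambda r_i+\sigma)^{-1}.$$
Applying the first identity to $X$ and to $X^*$, we get
$$Q_{j'}\lambda\rho(\lambda\rho+s_j)^{-1}Q_j=Q_{j'}\lambda\rho(\lambda\rho+s_{j'})^{-1}Q_j .$$
Expansion in powers of $\lambda$ shows that $Q_{j'}\rho^lQ_j=0$ for $j\ne j'$ and all $l\ge1$. The second identity is treated in the same way, using powers of $1/\lambda$. Hence
$$Q_{j'}P_iQ_j=0\quad(j\ne j'),\qquad P_{i'}Q_jP_i=0\quad(i\ne i').\tag{4}$$

If $P_iQ_j\ne0$, take unit singular vectors $\xi\in\operatorname{ran}P_i$ and $\zeta\in\operatorname{ran}Q_j$ with $P_i\zeta=c\xi$, $Q_j\xi=c\zeta$ and $c>0$. By (4), the other $P_{i'}$ annihilate $\zeta$ and the other $Q_{j'}$ annihilate $\xi$. So $\operatorname{span}\{\xi,\zeta\}$ is invariant under $\rho$ and $\sigma$, and both have rank one on it. Split off this subspace and repeat. On what finally remains we have $\rho\sigma=0$, so the two operators can be diagonalized together there. ∎

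**Theorem 3.3.** Let $\rho\sigma\ne0$ and $a\in\mathbb R$. The following are equivalent:

1. $\limsup_n-\frac1n\log e_n^{\rm PPT}(a)\ge\varphi(a)$.
2. $\tilde\varphi(a)=\varphi(a)$.
3. The maximum in (1) is attained at $t=0$ or $t=1$, or the pair is blockwise pure.
4. $e_n^{\rm LOCC}(a)\le e^{-n\varphi(a)}$ for every $n$.

*Proof.* Since $\tilde\varphi\le\varphi$, Theorem 3.1 gives 1 ⇒ 2. If 2 holds, then a maximizer $t$ for $\tilde\varphi(a)$ is also a maximizer for $\varphi(a)$, and $\tilde\psi(t)=\psi(t)$. Lemma 3.2 then gives 3. The implication 4 ⇒ 1 is trivial.

Assume 3. The LOCC tests $(\rho^0)^{\otimes n}$ and $I-(\sigma^0)^{\otimes n}$ have mixed errors $e^{n\psi(0)}$ and $e^{n(\psi(1)-a)}$, which settles the endpoint cases.

For a blockwise pure pair, put $p_k=\operatorname{Tr}\rho_k$, $q_k=\operatorname{Tr}\sigma_k$ and $b_k=\operatorname{Tr}\rho_k^0\sigma_k^0$, so that $e^{\psi(t)}=\sum_kb_kp_k^tq_k^{1-t}$. First measure the block label of each copy. Given the outcomes $\underline k$, apply the better of the two tests $\bigotimes_i\rho_{k_i}^0$ and $I-\bigotimes_i\sigma_{k_i}^0$. With multi-indices denoting products, the mixed error is
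$$\sum_{\underline k}b_{\underline k}\min\{e^{-na}p_{\underline k},q_{\underline k}\}\le e^{-n(at-\psi(t))},\qquad t\in[0,1].\qquad∎$$

**Corollary 3.4.** Let $\rho$ and $\sigma$ be invertible and non-commuting. Then the Chernoff exponent of PPT tests, and hence of separable and LOCC tests, is at most $\tilde\varphi(0)<C(\rho\|\sigma)$. Moreover, for every $0<r<S(\sigma\|\rho)$ there is an $\varepsilon>0$ such that, for large $n$, every PPT test with $\alpha_n\le e^{-nr}$ has $\beta_n\ge e^{-n(H_r(\rho\|\sigma)-\varepsilon)}$.

*Proof.* The pair is not blockwise pure, and $\psi$ is strictly convex with $\psi(0)=\psi(1)=0$. For $a=0$ and for $a=H_r-r$, the unique maximizer in (1) is interior, and in the second case $\varphi(a)=H_r$; see [1, §2.1]. Thus $\tilde\varphi(a)<\varphi(a)$, and both claims follow from Theorem 3.1. ∎

## 4 The error exponents of separable tests

**Definition 4.1.** A pair $(u,v)$ of psh gauges is *admissible* if it satisfies the following conditions.

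* **(A1)** For every $L$, the largest of the three numbers $u(L)$, $v(L)$, $\log|\operatorname{Tr}L|$ occurs at least twice. The function $\min\{u,v\}$ is psh.
* **(A2)** Each $h\in\{u,v\}$ satisfies $h(L^*)=h(L)$, and $h\le0$ on states.
* **(A3)** For each $h\in\{u,v\}$, all finite families of states $\tau_i$ and all weights $\theta_i>0$ with sum $1$,
$$|\langle\xi,L\xi\rangle|\le\prod_i\langle\xi,\tau_i\xi\rangle^{\theta_i}\ \text{ for all }\xi\in\mathcal H\quad\Longrightarrow\quad h(L)\le\sum_i\theta_ih(\tau_i).$$

This class depends only on $\mathcal H$.

**Theorem 4.2.** Let $\rho$ and $\sigma$ be invertible, and let $r,s\in\mathbb R$. The following are equivalent:

1. For some $\varepsilon>0$ and all large $n$, there is a separable test with $\alpha_n\le e^{-n(r+\varepsilon)}$ and $\beta_n\le e^{-n(s+\varepsilon)}$.
2. The same holds for some $\varepsilon>0$ and infinitely many $n$.
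3. There is an admissible pair with $v(\rho)<-r$ and $u(\sigma)<-s$.

In particular, for every $a\in\mathbb R$ the following limit exists, and
$$-\lim_{n\to\infty}\frac1n\log e_n^{\rm SEP}(a)=\sup_{(u,v)\ \text{admissible}}\min\{-u(\sigma),\ a-v(\rho)\}.\tag{5}$$

Condition (A3) plays the role of the inequality $|f(z)|\le f(|z|)$ for polynomials with positive coefficients. Converses to that inequality in one variable were given by De Angelis [17] and by Bergweiler and Eremenko [18]. The further difficulty here is that two positive polynomials must add up to $1$ exactly.

The implication 1 ⇒ 2 is trivial. We prove 2 ⇒ 3 in Section 4.1, and 3 ⇒ 1 in Sections 4.2–4.5.

### 4.1 From tests to functions

Given tests $T_n$ as in 2, put $A_n(L):=\operatorname{Tr}T_nL^{\otimes n}$ and $B_n(L):=\operatorname{Tr}(I-T_n)L^{\otimes n}$. Let $u:=\Gamma_A$ and $v:=\Gamma_B$. The identity $A_n+B_n=(\operatorname{Tr}L)^n$ gives the first part of (A1). Condition (A2) follows from $T_n=T_n^*$ and $|A_n|,|B_n|\le\|L\|_1^n$.

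Suppose that $L$ satisfies the hypothesis of (A3). Then every $L'$ with $\|L'-L\|\le\eta$ satisfies it with $\tau_i+\eta I$ in place of $\tau_i$. Writing $T_n$ as a sum of products of rank-one operators and using Hölder's inequality, we get
$$|A_n(L')|\le\prod_iA_n(\tau_i+\eta I)^{\theta_i}.$$
Thus $u(L)\le\sum_i\theta_iu(\tau_i+\eta I)$, and (A3) follows by upper semicontinuity. Since $\sigma$ is invertible, the same argument gives $|A_n|\le(1+\eta)^nA_n(\sigma)$ near $\sigma$. Hence $u(\sigma)\le-s-\varepsilon$. The function $v$ is treated in the same way.

It remains to show that $w:=\min\{u,v\}$ is psh. On $\mathbb A$, let $w_*$ be the regularized upper limit of $\frac1n\log\|dA_n\|$, which is psh. Since $dA_n=-dB_n$ on $\mathbb A$, Cauchy's estimates give $w_*\le w$. At a point where $w_*=w$, the sub-mean value inequality passes from $w_*$ to $w$.

At a point $L_0$ with $w_*(L_0)<c<w(L_0)$, the polynomials $A_n$ and $B_n$ vary by $O(e^{nc})$ on a ball around $L_0$. Then $u$ and $v$ are constant on that ball. So $w$ is psh on $\mathbb A$, and hence on $\{\operatorname{Tr}L\ne0\}$.

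Let $\bar w$ be its psh extension to $\mathbb M$. The psh functions $\max\{\bar w,\log|\operatorname{Tr}|\}$ and $\max\{u,\log|\operatorname{Tr}|\}$ agree almost everywhere, and therefore everywhere. On $\{\operatorname{Tr}L=0\}$ this says that $\bar w=u=v=w$. This proves 2 ⇒ 3.

### 4.2 Weighted monomials

Assume 3. The following lemma is proved in the Appendix. Whenever we write $L=\tau+iH$, both $\tau$ and $H$ are self-adjoint.

**Lemma 4.3.** There are finite POVMs $(E_j)$ and $(E'_j)$, both spanning $\mathbb M$, such that, with $z_j(L):=\operatorname{Tr}E_j'L$ and with $x,\mathcal R$ as in Section 2.2,
$$\{\text{states}\}\subset\mathcal S:=\{\tau\in\mathbb A:\ z_j(\tau)\ge0\text{ for all }j\}\subset\mathcal R .$$
There are also psh gauges $u_0,v_0$, bounded below on $\mathbb A$, with $v_0(\rho)<-r$, $u_0(\sigma)<-s$ and the following properties.

* **(R1)** The function $\min\{u_0,v_0\}$ is psh, and $\max\{u_0,v_0\}\ge0$ on $\mathbb A$.
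* **(R2)** Every point of $\mathcal R$ has a neighbourhood in $\mathcal R$ on which $u_0$ or $v_0$ vanishes identically.
* **(R3)** Each $h\in\{u_0,v_0\}$ satisfies (3). It is smooth and nonpositive on $\mathcal R$, and its Hessian vanishes at its zeros in $\mathcal R$.
* **(R4)** For each such $h$, locally uniformly in $\tau\in\mathcal R$ and for traceless $H\to0$,
$$h(\tau+iH)\ge h(\tau)-\tfrac12\partial_H^2h(\tau)-o(\|H\|^2).$$

Choose a small $\delta>0$ with $1/\delta\in\mathbb N$, and from now on write
$$u:=(1-\delta)u_0+\delta\log|\operatorname{Tr}|,\qquad v:=(1-\delta)v_0+\delta\log|\operatorname{Tr}| .$$
These functions also satisfy (R1)–(R4). We take $\delta$ so small that
$$(1-\delta)u(\sigma)<-s,\qquad(1-\delta)v(\rho)<-r.\tag{6}$$
The index $n$ will be a multiple of $1/\delta$, and we put $n':=(1-\delta)n$ and $n'':=\delta n$. Everything defined below for $u$ is defined for $v$ in the same way.

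On $\mathbb A$, the function $\Delta(L):=\log\|z(L)\|_1$ is nonnegative, vanishes exactly on the compact set $\mathcal S$, and tends to infinity with $\|L\|$. There are constants $c_0,C_0>0$ such that, on a fixed neighbourhood of $\mathcal S$ in $\mathbb A$,
$$\Delta(\tau+iH)\ge c_0\|H\|^2,\qquad x_j(\tau)\le|x_j(\tau+iH)|\le x_j(\tau)e^{C_0\|H\|^2}.\tag{7}$$
On $\mathbb A$ define
$$\hat u:=(1-\delta)u+\tfrac\delta2\Delta,\qquad \hat U:=(1-\delta)\,U_u\circ x+\tfrac\delta2\Delta,$$
and similarly $\hat v$ and $\hat V$. These functions extend to psh gauges. By (R1) and Lemma 2.2,
$$\hat u\le\hat U,\qquad\hat v\le\hat V,\qquad\min\{\hat u,\hat v\}\text{ is psh},\qquad\max\{\hat u,\hat v\}\ge\tfrac\delta2\Delta\ \text{ on }\mathbb A.\tag{8}$$

We next modify $U_u$ slightly, so that each of its monomials meets $u$ at no more than one point of $\mathcal R$. Let $W_0:=(1-\delta)U_{u_0}+\delta\log\|\cdot\|_1$. The function $(U_u-W_0)\circ x$ is bounded on $\mathbb A$ and vanishes on $\mathcal R$. By (7), it is $O(\|H\|^2)$ near $\mathcal S$, and hence it is at most a constant multiple of $\Delta$ on $\mathbb A$. So we can fix $\lambda\in(0,1)$, the same for $u$ and $v$, such that $W:=\lambda U_u+(1-\lambda)W_0$ satisfies
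$$\hat U\le(1-\delta)\,W\circ x+\delta\Delta\ \text{ on }\mathbb A,\qquad W\circ x=u\ \text{ on }\mathcal R.\tag{9}$$

Put $\gamma:=(1-\lambda)\delta$. Then $W(x)=\max_\nu\{m(\nu)+\langle\nu,\log|x|\rangle\}$, where $m(\nu)$ is the maximum of
$$\lambda m_u(\nu_1)+(1-\lambda-\gamma)m_{u_0}(\nu_2)+\gamma S(\kappa)$$
over probability vectors with $\nu=\lambda\nu_1+(1-\lambda-\gamma)\nu_2+\gamma\kappa$. The function $m$ is again concave and continuous. By construction, for every $\nu$ there is a probability vector $\kappa$ with $\nu\ge\gamma\kappa$ and
$$g_\nu(\tau):=u(\tau)-m(\nu)-\langle\nu,\log x(\tau)\rangle\ \ge\ \gamma\,S(\kappa\|x(\tau)),\qquad\tau\in\mathcal R.\tag{10}$$

The *weighted monomials* of $u$ are the polynomials
$$e^{n'm(k/n')}\binom{n''}{l}\,x^kz^l,\qquad|k|=n',\quad|l|=n''.\tag{11}$$
The next lemma converts a pointwise bound into a bound on coefficients. The use of holomorphic extension for this purpose follows Finski's comparison of symmetric tensor norms [19].

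**Lemma 4.4.** If $\Gamma_F\le\hat U$, then $F_n$ is a linear combination of the weighted monomials of $u$, and the moduli of the coefficients add up to at most $e^{o(n)}$.

*Proof.* Regard $x$ and $z$ as independent variables, and put $\hat W(x,z):=(1-\delta)W(x)+\delta\log\|z\|_1$. Then $\Omega:=\{\hat W<0\}$ is a pseudoconvex complete Reinhardt domain. The set
$$\Sigma:=\{(\zeta x(L),\zeta'z(L)):\ \zeta,\zeta'\in\mathbb C,\ L\in\mathbb M\}$$
is algebraic, since it is a linear embedding of the set of linearly dependent pairs in $\mathbb M$. By polarization, the function $\zeta^{n'}\zeta'^{\,n''}F_n(L)$ on $\Sigma$ is the restriction of a polynomial. By (9) and Hartogs' lemma, its modulus is at most $e^{n\hat W+o(n)}$, uniformly on $\Sigma$.

The sum of these functions over $n$ therefore converges locally uniformly on $\Sigma\cap\Omega$, and extends holomorphically to $\Omega$. The Taylor series $\sum c_{kl}x^kz^l$ of the extension converges absolutely on $\Omega$. Comparing powers of $\zeta$ and $\zeta'$ gives
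$$F_n(L)=\sum_{|k|=n',\,|l|=n''}c_{kl}\,x(L)^kz(L)^l .$$

Let $\eta>0$. By Legendre duality, for all probability vectors $\nu,\mu$ there is a point of $\Omega$ with positive coordinates at which
$$(1-\delta)\langle\nu,\log x\rangle+\delta\langle\mu,\log z\rangle>-(1-\delta)m(\nu)-\delta S(\mu)-\eta .$$
By continuity and compactness, finitely many points serve for all $\nu,\mu$. Hence
$$|c_{kl}|\le C_\eta\exp\big(n'm(k/n')+n''S(l/n'')+\eta n\big).$$
There are polynomially many pairs $(k,l)$, and $\binom{n''}l=e^{n''S(l/n'')+O(\log n)}$. ∎

### 4.3 Negligible sequences

A sequence is *negligible* if it equals $F^1+F^2$ with $\Gamma_{F^1}\le\hat U-\varepsilon$ and $\Gamma_{F^2}\le\hat V-\varepsilon$ for some $\varepsilon>0$.

A sequence $F$ is *$u$-tame* if there is a compact set $Z\subset\mathcal S$, possibly empty, such that the following conditions hold.

* **(T1)** $F_n$ is a nonnegative combination of the $x^k$ with $|k|=n'$, and $F_n\le e^{n'u+o(n)}$ uniformly on $\mathcal R$.
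* **(T2)** $\Gamma_F<(1-\delta)u$ on $\mathcal S\setminus Z$.
* **(T3)** For some open set $O\supset Z$ in $\mathbb A$, the function $\Gamma_F-\hat u$ has a negative upper bound on every compact subset of $O\setminus Z$.

A sequence is *tame* if it is $u$-tame or $v$-tame.

**Lemma 4.5.** Let $G$ be a finite linear combination of tame sequences and the constant sequence $1$. If $\Gamma_G<0$ on $\mathcal S$, then $G$ is negligible.

*Proof.* First let $F$ be $u$-tame. By (T1), the coefficient of $x^k$ in $F_n$ is at most $e^{n'm_u(k/n')+o(n)}$. Hence $\Gamma_F\le\hat U-\frac\delta2\Delta$. Together with (T2) and upper semicontinuity, this shows that $\Gamma_F-\hat U$ has a negative upper bound outside every neighbourhood of $Z$.

Choose open sets $Z\subset O'\Subset O''\Subset O$ and $\varepsilon>0$ such that $\Gamma_F\le\hat u-\varepsilon$ on $\overline{O''}\setminus O'$. Let $u_1$ equal $\hat u-\varepsilon$ on the cone over $O''$. Let $u_2$ equal $\hat u-\varepsilon$ off the cone over $\overline{O'}$. Elsewhere let both equal $\log\|L\|+R$, with $R$ large. These are gauges with minimum $\hat u-\varepsilon$ and with maximum at least $\Gamma_F$. Lemma 2.1 gives $F=F'+\tilde F$, where
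$$\Gamma_{F'}\le\hat u-\varepsilon\ \text{ on }O'',\qquad\Gamma_{\tilde F}\le\hat u-\varepsilon\ \text{ off }\overline{O'} .$$
Using $F'=F-\tilde F$ off $O''$, we see that $F'$ is negligible. Using $\tilde F=F-F'$ and (T3) on $\overline{O'}$, we see that $\Gamma_{\tilde F}-\hat u$ has a negative upper bound outside every neighbourhood of $\mathcal S$.

Now replace every tame term $F$ of $G$ by $\tilde F$, and call the result $\tilde G$. The difference $G-\tilde G$ is negligible. It has negative growth on $\mathcal S$, because $\hat U,\hat V\le0$ there. So $\Gamma_{\tilde G}$ has a negative upper bound on some neighbourhood of $\mathcal S$. Outside this neighbourhood, the growth of each term of $\tilde G$ stays below $\max\{\hat u,\hat v\}$ by a fixed amount; for the constant term this follows from (8). Thus $\Gamma_{\tilde G}\le\max\{\hat u,\hat v\}-\varepsilon'$ everywhere, for some $\varepsilon'>0$. By Lemma 2.1 and (8), $\tilde G$ is negligible. ∎

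### 4.4 Positive approximations

**Lemma 4.6.** Let $|k_n|=n'$ and $k_n/n'\to\nu$, and put $X_n:=e^{n'm(k_n/n')}x^{k_n}$. There are a $u$-tame sequence $F^0$, finitely many further tame sequences $F^i$, and a constant $c\in\{0,1\}$ such that:

* $F_n^0-e^{-o(n)}X_n$ is a positive polynomial;
* $\sum_{i\ge0}F^i-c$ has negative growth on $\mathcal S$.

*Proof.* Say that $\nu$ *touches* at $\tau_0$ if $g_\nu(\tau_0)=0$. In that case (10) forces $\kappa=x(\tau_0)$, so all coordinates of $\nu$ are positive. With $y(\tau):=\log(x(\tau)/\kappa)$, we then have
$$m(\nu)=u(\tau_0)-\langle\nu,\log\kappa\rangle,\qquad g_\nu=u-u(\tau_0)-\langle\nu,y\rangle\ge\gamma D\ \text{ on }\mathcal R,\tag{12}$$
where, for some $c_1>0$,
$$D:=S(\kappa\|x(\cdot))=-\langle\kappa,y\rangle=\sum_j\kappa_j(e^{y_j}-1-y_j)\ge c_1\min\{\|y\|,\|y\|^2\}.$$

**Case 1: $\nu$ touches at no point of $\mathcal S$.** Take $F^0=X$, $Z=\emptyset$ and $c=0$, with no further terms. On $\mathcal S$ we have $\Gamma_X=(1-\delta)(u-g_\nu)<(1-\delta)u\le0$, as required.

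**Case 2: $\nu$ touches at $\tau_0\in\mathcal S$, and $u(\tau_0)<0$.** We spread the monomial over nearby types, so that its growth nearly matches $u$ to second order.

By (12), the Hessian of $g_\nu$ at $\tau_0$ is positive definite. The differential $dy$ at $\tau_0$ is injective. Its range is orthogonal to $\kappa$, and so contains no nonzero constant vector. Given a small $\eta>0$, we can therefore choose finitely many $b_i\in\mathbb R^K$, each with coordinate sum zero, such that
$$\sum_i\langle b_i,dy(H)\rangle^2=(1-\eta)\,\partial_H^2g_\nu(\tau_0).$$

For a large integer $N$, define a random vector $\mathbf k\in\mathbb Z^K$ with coordinate sum $N$ as follows. Start from $N\nu+\sqrt N\sum_i\pm b_i$, with independent fair signs. Round this randomly and without bias to an integer vector with the same sum, at bounded distance. Then add an independent step $e_j-e_{j'}$, where $e_j$ are the standard basis vectors and $j,j'$ are independent and uniform. For large $N$, all coordinates of $\mathbf k$ are nonnegative. Put
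$$f:=e^{Nu(\tau_0)}\,\mathbb E\,(x/\kappa)^{\mathbf k},\qquad\phi:=\tfrac1N\log f .$$
Hoeffding's lemma and the bound $\|\mathbf k-N\nu\|=O(\sqrt N)$ give, on $\mathcal R$,
$$\phi\le u(\tau_0)+\langle\nu,y\rangle+\min\Big\{\tfrac12\sum_i\langle b_i,y\rangle^2+\frac{C\|y\|^2}N,\ \frac{C\|y\|}{\sqrt N}\Big\}.$$
Use the first bound on a neighbourhood of $\tau_0$ on which $\frac12\sum_i\langle b_i,y\rangle^2\le(1-\frac\eta2)g_\nu$, and the second bound outside it. By (12), for large $N$ we get $\phi<u$ on $\mathcal R\setminus\{\tau_0\}$. Moreover $\phi(\tau_0)=u(\tau_0)$. Since $\mathbf k$ has mean $N\nu$ and covariance $N\sum_ib_ib_i^T+O(1)$, the Hessians of $\phi$ and $u$ at $\tau_0$ differ by $O(\eta+1/N)$.

The function $\phi$ is holomorphic near $\tau_0$ and real on $\mathcal R$, so
$$\operatorname{Re}\phi(\tau+iH)=\phi(\tau)-\tfrac12\partial_H^2\phi(\tau)+O(\|H\|^4).$$
Fix $\eta$ small and then $N$ large. By (R4) and (7), near $\tau_0$ we have
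$$\big(\hat u-(1-\delta)\operatorname{Re}\phi\big)(\tau+iH)\ge(1-\delta)(u-\phi)(\tau)+\tfrac14\delta c_0\|H\|^2.\tag{13}$$

Let $F_n^0$ be $f^{\lfloor n'/N\rfloor}$, multiplied by a bounded power of $\sum_jx_j=1$ to make its degree $n'$. Its growth is $(1-\delta)\frac1N\log|f|$. By the inequality $\phi\le u$ and by (13), it is $u$-tame with $Z=\{\tau_0\}$. Its growth is negative on $\mathcal S$, so we take $c=0$ and no further terms.

It remains to estimate the coefficient of $x^{k_n}$. A sum of $\lfloor n'/N\rfloor$ independent copies of $\mathbf k$ takes any prescribed integer value $n'\nu+o(n)$ with the correct coordinate sum with probability $e^{-o(n)}$. Indeed, by the law of large numbers, the sum without the last steps is within $o(n)$ of that value with probability at least $1/2$. Then $o(n)$ of the steps $e_j-e_{j'}$ can correct the difference, and the remaining steps cancel with at least inverse polynomial probability. By (12), the coefficient of $x^{k_n}$ is therefore at least $e^{n'm(\nu)-o(n)}$.

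**Case 3: $\nu$ touches at $\tau_0\in\mathcal S$, and $u(\tau_0)=0$.** We construct an approximate partition of unity. Fix $0<\theta\le\gamma/2$ with $C_0\theta<\delta c_0/4$, and let $p:=\lfloor\theta n'\rfloor$.

We first describe a building block. Suppose that some $\nu_*$ touches at a point $\tau_*\in\mathcal S$ with $u(\tau_*)=0$, and let $\mathcal O$ be a neighbourhood of $\tau_*$ in $\mathcal R$. We claim that there are positive polynomials $Q_n$, homogeneous of degree $n'-p$ in $x$, such that
$$Q_n\le1\ \text{ on }\mathcal R,\qquad Q_n\le e^{n'u}\ \text{ on }\mathcal R\setminus\mathcal O,\qquad\Gamma_{Q-1}(\tau_*)<0.\tag{14}$$
Use the notation of (12) at $\tau_*$. Both $\langle\nu_*,y\rangle$ and $\langle\kappa,y\rangle$ are nonpositive and vanish at $\tau_*$, so their differentials vanish there. Hence the strictly positive probability vector $\mu:=(\nu_*-\theta\kappa)/(1-\theta)$ satisfies $\sum_j\mu_jx_j/\kappa_j=1$ on $\mathbb A$. Expand the $(n'-p)$-th power of this identity, and let $Q_n$ be the sum of the terms whose type is within $\eta$ of $\mu$.

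The first property in (14) is clear. The third follows from (2), since the omitted terms are exponentially small at $\tau_*$. For the second, (12) gives
$$\frac{1-\theta}{n'-p}\log Q_n\le\langle\nu_*,y\rangle+\theta D+\eta\|y\|\le u-\tfrac\gamma2D+\eta\|y\|.$$
For small $\eta$ this is at most $u$ off $\mathcal O$. Since $u\le0$ and $n'-p\ge(1-\theta)n'$, the claim follows.

We now distribute the terms of the expansion $1=\sum_{|k|=p}\binom pkx^k$. On $\mathcal R$, the term of type $\omega$ is at most $e^{-pS(\omega\|x(\tau))}$.

Let $G_n^0$ be a single term whose type tends to $x(\tau_0)$, and let $Z_0:=\{\tau_0\}$. By (R3), $u$ vanishes to second order at $\tau_0$. So $u\ge-\frac\theta2S(x(\tau_0)\|x(\cdot))$ on some neighbourhood $\mathcal O_0\Subset\mathcal R$ of $\tau_0$. Let $Q^0$ be the building block for $\nu$, $\tau_0$ and $\mathcal O_0$.

By (R2), every $\tau_*\in\mathcal S$ has a neighbourhood $\mathcal O$ on which $u$ or $v$ vanishes. By (9), some type touches that function at $\tau_*$. Take the corresponding building block $Q$. Then take a closed ball $B$ around $x(\tau_*)$, so small that $\{\tau\in\mathcal S:x(\tau)\in B\}$ lies in $\mathcal O\cap\{\Gamma_{Q-1}<0\}$. The interiors of finitely many of these balls, $B_1,B_2,\dots$, cover $x(\mathcal S)$. Denote their data by $\mathcal O_i$ and $Q^i$, and put $Z_i:=\{\tau\in\mathcal S:x(\tau)\in B_i\}$. For $i=1,2,\dots$ in turn, let $G_n^i$ be the sum of the terms not yet used whose type lies in $B_i$.

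Set $F^i:=G^iQ^i$ for $i\ge0$, and $c:=1$. The unused terms have negative growth on $\mathcal S$. So does each $G^i(Q^i-1)$: both factors have nonpositive growth there, the second has negative growth on $Z_i$, and the first has negative growth on $\mathcal S\setminus Z_i$. Thus $\sum_iF^i-1$ has negative growth on $\mathcal S$.

We check that $F^i$ is tame, writing $u$ for the function to which it belongs. On $\mathcal O_i$ we have $Q^i_n\le1$ and $G^i_n\le e^{n'u+o(n)}$. Off $\mathcal O_i$ we have $G_n^i\le1$ and $Q_n^i\le e^{n'u}$. On $\mathcal S\setminus Z_i$, each of these bounds on $G_n^i$ holds with an exponential margin. This gives (T1) and (T2). Near $Z_i$ in $\mathbb A$ we have $\Gamma_{Q^i}\le0$, and (7) gives $\Gamma_{G^i}(\tau+iH)\le\Gamma_{G^i}(\tau)+C_0\theta\|H\|^2$. The Hessian of $u$ vanishes on $Z_i$. So (R4), (7) and the choice of $\theta$ yield, near $Z_i$,
$$(\Gamma_{F^i}-\hat u)(\tau+iH)\le\big[\Gamma_{G^i}(\tau)-(1-\delta)u(\tau)\big]-\tfrac\delta4\Delta(\tau+iH).$$
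The right-hand side is upper semicontinuous and negative off $Z_i$. This gives (T3).

Finally, the quotient of $x^{k_n}$ by the monomial in $G_n^0$ has type tending to $\mu$, so it occurs in $Q_n^0$ for large $n$. By Stirling's formula and (12), the coefficient of $x^{k_n}$ in $F_n^0$ is $x(\tau_0)^{-k_n}e^{o(n)}=e^{n'm(\nu)+o(n)}$. ∎

### 4.5 From functions to tests

We now prove 3 ⇒ 1. Let $\mathcal C_n$ be the cone of polynomials $L\mapsto\operatorname{Tr}TL^{\otimes n}$, where $T$ is a sum of tensor products of positive operators. For $P\in\mathcal C_n$, put
$$\mathcal E_n(P):=\inf\{e^{ns}A(\sigma)+e^{nr}B(\rho):\ A,B\in\mathcal C_n,\ A+B=P\}.$$
A permutation invariant operator is determined by its polynomial. So, after symmetrization, a decomposition $A+B=1$ in $\mathcal C_n$ is a separable test.

It suffices to show that $\mathcal E_n(1)<1$ for all large multiples $n$ of $1/\delta$. Indeed, the inequalities in 3 are strict, so this conclusion can be applied with slightly larger $r$ and $s$. Other values of $n$ are then handled by discarding a bounded number of copies.

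Suppose that $\mathcal E_n(1)\ge1$ for infinitely many such $n$. The function $\mathcal E_n$ is sublinear. The point $1=(\sum_jx_j)^n$ is interior to $\mathcal C_n$ in its real span, because the monomials $x^k$ span that space. By the Hahn–Banach theorem there are linear functionals $Y_n$ with
$$Y_n(1)\ge1,\qquad Y_n(P)\le\min\{e^{ns}P(\sigma),\,e^{nr}P(\rho)\}\quad\text{for }P\in\mathcal C_n.\tag{15}$$
Extend them complex linearly, and let $M_n$ be the largest value of $|Y_n|$ on the weighted monomials of $u$ and $v$.

By Lemma 4.4, for every negligible $F$ there is an $\varepsilon>0$ such that, for large $n$,
$$|Y_n(F_n)|\le e^{-\varepsilon n}M_n.\tag{16}$$
By (8) and Lemma 2.1, the sequence $1$ is a sum of two sequences with growth at most $\hat U$ and $\hat V$, respectively. Lemma 4.4 and (15) therefore give $M_n\ge e^{-o(n)}$.

On the other hand, by (6) and (15), there is a $b>0$ such that $Y_n\le e^{-bn}$ on all weighted monomials, for large $n$. The same bound holds on every tame sequence, and on every positive polynomial obtained from it by decreasing coefficients. So for large $n$, some weighted monomial has $Y_n=-M_n$.

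Pass to a subsequence on which this monomial belongs to the same function, say $u$, and on which its exponent $k_n$ satisfies $k_n/n'\to\nu$. Summing (11) over $l$ gives the polynomial $X_n$ of Lemma 4.6. Hence $Y_n(X_n)\le-M_n/2$ for large $n$. With $F^i$ and $c$ from that lemma,
$$Y_n\Big(\sum_iF_n^i-c\Big)\le-e^{-o(n)}M_n+O(e^{-bn})\le-e^{-o(n)}M_n .$$
But $\sum_iF^i-c$ is negligible by Lemma 4.5. This contradicts (16), and proves 3 ⇒ 1.

Formula (5) follows by taking $r=s-a$ in the equivalent statements. This completes the proof of Theorem 4.2. ∎

## 5 Closing remarks

For invertible states, write $C_{\rm SEP}(\rho\|\sigma)$ for the value of (5) at $a=0$. It can be evaluated explicitly in some cases.

Let $\tau$ be any state, and take $u_0,v_0$ from Lemma 4.3. One of them vanishes at $\tau$, say $u_0$. By Lemma 2.2 there is a $\nu$ such that $0\ge u_0\ge\langle\nu,\log(x(\cdot)/x(\tau))\rangle$ on $\mathcal R$. Differentiating at $\tau$ shows that the operators $\nu_jE_j/x_j(\tau)$ form a POVM. Evaluating at $\sigma$ then gives $-u_0(\sigma)\le S_{\rm meas}(\tau\|\sigma)$, where $S_{\rm meas}$ is the measured relative entropy. Hence
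$$C_{\rm SEP}(\rho\|\sigma)\le\max\{S_{\rm meas}(\tau\|\rho),\,S_{\rm meas}(\tau\|\sigma)\}.$$
This bound is closely related to Hayashi's Stein lemma for separable tests [13].

As an example, take $\rho,\sigma=\frac12(I+\xi X\pm\zeta Z)$, where $X,Z$ are Pauli matrices, $\xi,\zeta>0$ and $\xi^2+\zeta^2<1$. Suppose that
$$\chi:=\frac{\xi\zeta}{(1-\zeta^2)\operatorname{artanh}\zeta}\le1,$$
and let $\tau=\frac12(I+\chi X)$. By [23], $S_{\rm meas}(\tau\|\rho)$ is the supremum of the concave function $\operatorname{Tr}\tau\log\omega+1-\operatorname{Tr}\rho\omega$ over $\omega>0$. This function is stationary at $\omega=(I+\zeta Z)^{-1}$, where its value is $-\frac12\log(1-\zeta^2)$. The same value is obtained for $\sigma$. Measuring $Z$ on each copy and taking a majority vote attains this exponent, so
$$C_{\rm SEP}(\rho\|\sigma)=-\tfrac12\log(1-\zeta^2).$$
For the pair in Figure 1 of [14], where $\xi=\zeta=0.8/\sqrt2$, this gives $C_{\rm SEP}\approx0.193$, while $C=\log\frac54\approx0.223$.

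Repeating one measurement is not optimal in general. Let $\rho=\operatorname{diag}(\frac34,\frac14)\otimes\pi$ and $\sigma=\operatorname{diag}(\frac14,\frac34)\otimes\pi'$, where $\pi,\pi'$ are distinct non-orthogonal pure states. For any single-copy measurement, the classical function (1) is convex and lies between $\psi$ and $0$. At $t=\frac12$ it is at least $\log\|\rho^{1/2}\sigma^{1/2}\|_1>\psi(\frac12)$. Since $\frac12$ is the only minimizer of $\psi$, repeated measurements stay below $C(\rho\|\sigma)$ by a fixed amount, and adding noise cannot help them. The two-stage protocol of Theorem 3.3 attains $C(\rho\|\sigma)$. If its second stage tolerates a fraction $\eta$ of failed projections, then its exponent under depolarizing noise tends to $C(\rho\|\sigma)$ as first the noise and then $\eta$ tend to zero. So (5) exceeds the exponent of every repeated measurement for some invertible pairs.

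Some limitations remain. Formula (5) involves only one copy of the system, but it is an infinite-dimensional variational problem, and we give neither a general closed form nor an algorithm for it. The implication 3 ⇒ 1 of Theorem 4.2 does not use invertibility, while our proof of the converse does. Finally, Theorem 3.1 decides when PPT tests attain the collective rate, but we do not claim that $\tilde\varphi$ is their exact exponent in the other cases.

## Appendix: Smoothing an admissible pair

Here we prove Lemma 4.3. Write $\ell:=\log|\operatorname{Tr}|$. The function $\ell$ satisfies (A3) by Hölder's inequality. So we may replace $u$ and $v$ by $\max\{u,\ell-R\}$ and $\max\{v,\ell-R\}$, with $R$ large. The pair stays admissible, keeps the strict inequalities at $\rho$ and $\sigma$, and becomes bounded below on $\mathbb A$. Put $w:=\min\{u,v\}$.

For a small $\varepsilon>0$ and traceless self-adjoint $X$, consider the trace-preserving maps
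$$\Lambda_X(L):=(1-\varepsilon)L+\varepsilon(\operatorname{Tr}L)(I/d+X),$$
and let $\varrho:=1/(6d)$. The operators $\Lambda_X^*(|\xi\rangle\langle\xi|)$ with $\|\xi\|=1$ and $\|X\|\le3\varrho$, together with $I$, form a compact set of positive definite operators. Choose finitely many positive definite $E_j$ whose cone contains this set in its interior, and rescale them so that $\sum_jE_j=I$. In the same way, choose a POVM $(E'_j)$ whose cone contains all the $E_j$ in its interior. Then $\mathcal S\subset\mathcal R$.

For $\|X\|\le3\varrho$, each functional $\langle\xi,\Lambda_X(\cdot)\xi\rangle$ is a nonnegative combination of the $x_j$. Thus $\Lambda_X$ maps $\mathcal R$ into the states. By Hölder's inequality and (A3), the functions $u\circ\Lambda_X$ and $v\circ\Lambda_X$ satisfy (3).

Let $\chi$ be a smooth probability density on the traceless self-adjoint operators that is positive exactly for $\|X\|<\varrho$. For $h\in\{u,v,w\}$, define
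$$h_1(L,X'):=\max_{\|X-X'\|\le2\varrho}h(\Lambda_XL),\qquad h_0(L):=\int h_1(L,X')\,\chi(X')\,dX' .$$
The functions $h_0$ are psh gauges, invariant under adjoints and bounded below on $\mathbb A$. Both $u_0$ and $v_0$ satisfy (3) and are nonpositive on $\mathcal R$. For small $\varepsilon$, upper semicontinuity gives $u_0(\sigma)<-s$ and $v_0(\rho)<-r$.

*Proof of (R1).* Fix $L$. By (A1) and symmetry, we may assume that $v(\Lambda_0L)\ge\ell(L)$. For $\|X'\|\le\varrho$, the ball in the definition of $h_1$ contains $0$. Hence $v_0(L)\ge\ell(L)$.

We claim that $u_1(L,X')=w_1(L,X')$ for these $X'$. If $w_1\ge\ell(L)$, this follows from $u\le\max\{w,\ell\}$. Otherwise, the connected set of the operators $\Lambda_XL$ over the ball is covered by the disjoint open sets $\{u<\ell\}$ and $\{v<\ell\}$. It contains $\Lambda_0L$, so it lies in the first of them, where $u=w$. This proves the claim. Hence $\min\{u_0,v_0\}=w_0$, which is psh.

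*Proof of (R2).* Let $\tau\in\mathcal R$, and assume that $v(\Lambda_0\tau)\ge0$. For $\tau'\in\mathcal R$ near $\tau$, we have $\Lambda_X\tau'=\Lambda_0\tau$ for some $\|X\|\le\varrho$. This $X$ lies in all the balls, so $v_0(\tau')=0$.

*Proof of (R3).* On $\mathbb A$, translating $L$ in a self-adjoint direction amounts to translating $\chi$. So $h_0$ has derivatives of all orders in these directions, and they are locally bounded on $\mathbb A$. If $h_0(\tau)=0$ with $\tau\in\mathcal R$, then $h_1(\tau,\cdot)=0$ almost everywhere on the support of $\chi$. All these derivatives then vanish at $\tau$.

*Proof of (R4).* For traceless $H$ with $\|H\|=1$, the function $k(p,q):=h_0(\tau+(p+iq)H)$ is subharmonic and even in $q$. If $\partial_p^2k\le c$ on a disc around $0$, then $\partial_q^2k\ge-c$ there in the sense of distributions. Radial mollifications of $k$ converge to $k$ pointwise, so on that disc
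$$k(0,q)\ge k(0,0)-\tfrac12cq^2.\tag{17}$$
With a crude constant $c$, this inequality and upper semicontinuity show that $h_0$, as a function on $\mathbb A$, is continuous at every self-adjoint point. The third derivatives in self-adjoint directions are locally bounded, so second differences approximate $\partial_H^2h_0$ locally uniformly. Hence $\partial_H^2h_0$ is also continuous at self-adjoint points, uniformly in $H$. We may therefore take $c=\partial_H^2h_0(\tau)+o(1)$ in (17) as the disc shrinks, locally uniformly in $\tau$. ∎
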